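# The Limits of Neural Network Compression under Soft Sparsity: A Product Law and the Activations That Obey It

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning deletes connections from a trained network and re-tunes the rest. Yang, Wang, Ding and Yang (2022) showed that if every neuron has bounded $\ell_q$-norm, $0<q<1$, then keeping $m$ inputs per neuron costs an error of $O(m^{-\kappa})$, where $\kappa=1/q-1/2$. We study how far this exponent can be improved for wide $L$-layer networks with smooth activations. We prove a worst-case lower bound of order $m^{-(L-1)\kappa}$ for pruned models with arbitrary weights. This bound is attained, with no dependence on dimension or width, for tanh, sigmoid, softplus and GELU. For $L\ge3$, it is attainable with weights of subpolynomial size if and only if the activation satisfies a derivative growth condition of order $1/q$. When the condition fails, a second lower bound limits the exponent to $(L-2)\kappa$, and this is sharp for all Gevrey activations. With three layers, the known exponent can therefore either be doubled or not be improved at all.

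## 1 Introduction

Large neural networks often keep their accuracy after most of their connections are removed, especially when the surviving weights are retrained. Theoretical explanations have used noise stability (Arora et al., 2018), path sampling (Barron and Klusowski, 2018) and randomized greedy pruning (El Cheairi et al., 2025).

Yang et al. (2022) explain compressibility through soft sparsity, measured by the $\ell_q$-norm of each neuron's weights. They ask for the best error of a sparsified network with the same structure. Applying the sparse approximation theorem of Gao et al. (2013) to each neuron, they bound this error by a multiple of
$$m_0^{-\kappa}+m_1^{-\kappa}+\dots+m_{L-1}^{-\kappa},\qquad \kappa=1/q-1/2, \tag{1}$$
where each neuron of layer $k+1$ keeps $m_k$ inputs. E and Wojtowytsch (2020) have a similar bound for $q=1$. The exponent $\kappa$ is optimal for one neuron with orthonormal inputs, but this does not settle the question for a whole network.

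Smooth activations are known to help in related problems. Wang et al. (2026) compress analytic networks to width $O(\log^p(1/\varepsilon))$ at error $\varepsilon$, where $p$ is the input dimension. Zhang et al. (2016) embed $\ell_1$-bounded networks with certain entire activations in a kernel space. For general Lipschitz activations, Venturi et al. (2021) approximate deep $\ell_1$-bounded networks by shallow ones, at a size exponential in a power of $1/\varepsilon$. We know of no earlier dimension-free improvement of the exponent in (1), and no lower bound that limits such an improvement.

In this paper, we show that for wide networks with the usual smooth activations, the sum (1) can be replaced by the product $m_1^{-\kappa}\cdots m_{L-1}^{-\kappa}$, and by nothing of smaller order. We then identify the smooth activations for which this product law holds with moderate weights. For all others, the factor $m_1^{-\kappa}$ is lost.

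Several classical ideas enter the proofs. The link between $\ell_q$-summable Fourier series and Gevrey smoothness of order $1/q$ is due, in one variable, to Marcinkiewicz (1940), with a converse by Rivière and Sagher (1966). Dimension-free rates from $\ell_q$-summable expansions appear in Cohen et al. (2010) and Schwab and Zech (2019). Our sampling step is Maurey's argument (see Barron, 1993). Our second lower bound builds on the correlation method of Hajnal et al. (1993). It applies to approximants of full depth, whereas depth separations such as that of Eldan and Shamir (2016) concern shallower approximants.

## 2 Problem formulation

Let the input $X$ take values in $[-1,1]^p$, and write $\|f\|_2^2=\mathbb E f(X)^2$. A pre-trained, fully connected $L$-layer network is given by
$$f_i^{(0)}=x_i,\qquad g_i^{(k)}=\sum_j w_{ij}^{(k-1)}f_j^{(k-1)},\qquad f_i^{(k)}=\sigma(g_i^{(k)}),\qquad f_T=g_1^{(L)}.$$
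Layer $k$ has $n_k$ neurons, plus a constant neuron that carries the biases. Throughout, $0<q<1$. A network is *$(q,t)$-sparse* if all its weight vectors $w_i^{(k)}$ have $\ell_q$-norm at most $t$. It is *$B$-bounded* if they all have $\ell_1$-norm at most $B$.

We assume that $\sigma''$ is a nonzero Schwartz function. This holds for tanh, sigmoid, softplus and GELU. It implies that $\sigma^{(l)}$ is bounded for each $l\ge1$.

A *pruned model* $f_S$ has the same architecture as $f_T$, with at most $m_k$ nonzero weights entering each neuron of layer $k+1$. As in Yang et al. (2022), these weights may take new values. Call a neuron *active* if a path of nonzero weights joins it to the output. Then layer $k$ of $f_S$ has at most
$$M_k=m_km_{k+1}\cdots m_{L-1}$$
active neurons. We study $\|f_T-f_S\|_2$. Upper bounds transfer to any regression target by the triangle inequality, and lower bounds apply when the target is $f_T$.

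**Notation.** We write $\kappa=1/q-1/2$ and $\widehat F(\xi)=\int F(z)e^{-i\xi z}dz$. For periodic $F$, $\widehat F(\nu)$ is a Fourier coefficient. Constants $C,c>0$ may change between lines. They may depend on $\sigma,q,t,L$ and other fixed parameters, but never on $p$, the $n_k$, the $m_k$ or the law of $X$.

## 3 Theoretical characterization of the best pruning rate

We begin with a limit that applies however the surviving weights are chosen.

**Theorem 1 (Lower bound for arbitrary weights).** Let $L\ge2$. There are $t,c>0$ with the following property. For every $N\ge1$, there are an input distribution and a $(q,t)$-sparse network $f_T$ such that
$$\|f_T-f_S\|_2\ge cN^{-\kappa}$$
for every network $f_S$ with at most $N$ active neurons in its first hidden layer. Taking $N=M_1$, every pruned model has error at least $c\prod_{k=1}^{L-1}m_k^{-\kappa}$.

Whether this bound is attained depends on the following condition:
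$$\sup_{z\in I}|\sigma^{(l)}(z)|^{1/l}=o(l^{1/q})\quad\text{as } l\to\infty,\text{ for every compact interval } I. \tag{$G_q$}$$
It defines the Gevrey class of order $1/q$ of Beurling type. For real-analytic $\sigma$, the left side is $O(l)$. Hence the four activations above satisfy $(G_q)$ for every $q<1$.

**Theorem 2 (Product law).** Suppose that $(G_q)$ holds, and fix $L\ge2$ and $t,\eta>0$. Let $m_k\ge M_1^\eta$ for $0\le k<L$, and $n_k\ge M_k$ for $1\le k<L$. For every input distribution, every $(q,t)$-sparse network has an $M_1^\eta$-bounded pruned model with
$$\|f_T-f_S\|_2\le C\prod_{k=1}^{L-1}m_k^{-\kappa}.$$
This model has at most $CM_1$ nonzero weights in total.

**Theorem 3 (Lower bound when $(G_q)$ fails).** Suppose that $(G_q)$ fails and $L\ge3$. For every $\delta>0$, there are $t,\eta>0$ such that the following holds for infinitely many $N$. There are an input distribution and a $(q,t)$-sparse network $f_T$ with
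$$\|f_T-f_S\|_2\ge N^{-\kappa-\delta}$$
for every $N^\eta$-bounded $L$-layer network $f_S$ with at most $N$ active neurons in its second hidden layer. This includes every $N^\eta$-bounded pruned model with $M_2\le N$, however large $m_0$ and $m_1$ are.

Call $\sigma$ a *Gevrey activation* if it satisfies $(G_a)$ for some $a>0$. For these activations, Theorem 3 is sharp.

**Theorem 4 (Only one factor is lost).** Let $\sigma$ be a Gevrey activation, and fix $L\ge3$ and $t,\eta,\delta>0$. Let $m_k\ge M_2^\eta$ for $0\le k<L$, and $n_k\ge M_k$ for $1\le k<L$. For every input distribution, every $(q,t)$-sparse network has an $M_2^\eta$-bounded pruned model with $\|f_T-f_S\|_2\le CM_2^{-\kappa+\delta}$.

The four theorems are proved in the appendices.

**Remark 1.** Theorem 1 rests on the number of input directions that a pruned model can see. Theorem 3 rests on the number of independent parts of the input that its second layer can process in a strongly nonlinear way.

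**Remark 2.** The weight restriction in Theorem 3 is weaker than the one met by the construction behind (1), which is $t$-bounded.

We now take $m_k=m$ for all $k$. Define the *pruning exponent* $\alpha$ as the supremum of all $a$ with the following property. For all $t,\eta>0$ there is a $C$ such that, for every $m$ and every input distribution, every $(q,t)$-sparse network with hidden widths at least $m^{L-1}$ has a $Cm^\eta$-bounded pruned model with error at most $Cm^{-a}$. The bound (1) gives $\alpha\ge\kappa$.

**Corollary 5 (Homogeneous pruning).** Let $L\ge3$.

1. If $(G_q)$ holds, then $\alpha=(L-1)\kappa$.
2. If $(G_q)$ fails, then $\alpha\le(L-2)\kappa$. Equality holds if $\sigma$ is a Gevrey activation or if $L=3$.

*Proof.* Use $M_1=m^{L-1}$ and $M_2=m^{L-2}$, and take $\eta$ small in Theorems 2 and 4. The networks in Theorems 1 and 3 can be padded with inactive neurons to any larger widths. In Theorem 3, take $m=\lfloor N^{1/(L-2)}\rfloor$. For $L=3$, use $\alpha\ge\kappa$. ∎

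**Example 1.** Consider a tanh network of width $n$ and a target error $\varepsilon$. The bound (1) asks for $m\asymp\varepsilon^{-1/\kappa}$, so it prunes the hidden layers only when $n\gtrsim\varepsilon^{-1/\kappa}$. For widths of this same order or larger, Theorem 2 needs only $m\asymp\varepsilon^{-1/((L-1)\kappa)}$. The whole network then has $O(\varepsilon^{-1/\kappa})$ weights, which is the order that (1) allots to a single neuron. Both counts are optimal by Theorem 1. For $q=1/2$ and $L=4$, the rate $m^{-3/2}$ becomes $m^{-9/2}$.

**Example 2.** Let $\widehat{\sigma''}(\xi)=\exp(-(1+\xi^2)^{a/2})$ with $0<a<1$. Then $|\sigma^{(l+2)}|\le(2\pi)^{-1}\int|\xi|^l\,\widehat{\sigma''}(\xi)\,d\xi$, with equality at the origin for even $l$. The $l$-th root of this integral has order $l^{1/a}$. So for this activation and $L\ge3$, the pruning exponent is $(L-1)\kappa$ when $q<a$, and it drops to $(L-2)\kappa$ when $q\ge a$.

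## 4 A pruning procedure that attains the rate

The backward procedure of Yang et al. (2022) asks each retained neuron to imitate its former self. The product law comes from giving the neurons new roles. The procedure has four steps.

1. **Expand.** Write $f_T$ as a Fourier series on the cube. Under $(G_q)$, soft sparsity of the weights passes to the Fourier coefficients (Lemma 8).
2. **Convert.** Express each Fourier term through small networks with one hidden layer (Lemma 9).
3. **Sample.** Keep a random selection of these small networks, with $O(M_1)$ weights in total.
4. **Sum.** Put the selection in the first hidden layer, and use the remaining layers as a tree of adders (Lemma 10).

The tree has $L-1$ levels, so its capacity is of order $m_1\cdots m_{L-1}$. For Gevrey activations that violate $(G_q)$, we use an expansion whose terms need two hidden layers. The tree then has one level fewer.

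## 5 Conclusion

For wide soft-sparse networks with a Gevrey activation, the pruning exponent is $(L-1)\kappa$ or $(L-2)\kappa$. The condition $(G_q)$ decides which, so the same index $q$ sets both the rate and the smoothness needed to reach it.

The results have three limitations. First, the upper bounds are existence statements that reassign the weights completely, and the constant in our proof of Theorem 2 grows at least like an iterated exponential in $L$. Second, Theorem 3 restricts the size of the new weights, and we do not know whether this is necessary. Third, we do not determine the exponent for ReLU, for layers narrower than $M_k$, or for non-Gevrey activations when $L\ge4$.

# Appendices

## A Proof of Theorem 1

Both lower bounds use the following lemma.

**Lemma 6.** Let $1\le d<L$. Suppose that $d$ layers are given, with weight vectors of $\ell_q$-norm at most $K$. Suppose that the neurons $\psi_1,\dots,\psi_n$ of layer $d$ are i.i.d. random variables bounded by $K$. Put
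$$G=n^{-1/q}\sum_{j=1}^n(\psi_j-\mathbb E\psi_j).$$
Then these layers extend to a $(q,t)$-sparse $L$-layer network with $\|f_T-G\|_2\le Cn^{-2\kappa}$, where $t$ and $C$ do not depend on $n$.

*Proof.* Fix $z_0$ with $\sigma'(z_0)\ne0$, and let $J(z)=(\sigma(z_0+z)-\sigma(z_0))/\sigma'(z_0)$. Obtain $f_T$ by applying $J$ to $G$ exactly $L-1-d$ times, using one neuron per layer. The weights $n^{-1/q}$ have $\ell_q$-norm one. The remaining new weights and biases are bounded, and there are at most two per neuron.

Since $|J(z)|\le C|z|$ and $|J(z)-z|\le Cz^2$, we have $|f_T-G|\le CG^2$. By independence, $\mathbb EG^4\le Cn^{2-4/q}=Cn^{-4\kappa}$. ∎

We now use integration by parts against a second-order score, as in Bhattacharyya's variance bounds. Let $p=n\ge2N$. Give $X$ the density $\rho(x)=\prod_j\rho_1(x_j)$, where $\rho_1(z)\propto(1-z^2)^4$ on $[-1,1]$.

Choose $b$ and $\lambda$ so that $\psi(z)=\sigma(b+\lambda z)$ has $\psi''\neq0$ on $[-1,1]$. Apply Lemma 6 with $d=1$ and $\psi_j=\psi(x_j)$.

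Any $f_S$ as in the theorem has the form $\Psi(Wx)$, where $\Psi$ is smooth and $W$ has at most $N$ rows. Let $Q$ be the orthogonal projection onto $\ker W$, and put $\Delta_Q=\sum_{i,j}Q_{ij}\partial_i\partial_j$. Then $\Delta_Qf_S=0$ and $\operatorname{tr}Q\ge n/2$, so
$$|\mathbb E\,\Delta_Q(G-f_S)|=n^{-1/q}\operatorname{tr}(Q)\,|\mathbb E\psi''(X_1)|\ge cn^{1-1/q}.$$

Both $\rho_1$ and $\rho_1'$ vanish at $\pm1$. Integrating by parts twice gives $\mathbb E\,\Delta_Q(G-f_S)=\mathbb E[(G-f_S)Z]$, where
$$Z=\sum_{i\ne j}Q_{ij}\frac{\rho_1'}{\rho_1}(X_i)\frac{\rho_1'}{\rho_1}(X_j)+\sum_jQ_{jj}\frac{\rho_1''}{\rho_1}(X_j).$$
Both ratios have mean zero and finite variance. Terms with different sets of indices are orthogonal, so $\|Z\|_2^2\le C\sum_{i,j}Q_{ij}^2\le Cn$.

By Cauchy–Schwarz, $\|G-f_S\|_2\ge cn^{-\kappa}$. Hence $\|f_T-f_S\|_2\ge cn^{-\kappa}-Cn^{-2\kappa}$. Taking $n=\max(2N,n_0)$ for a large constant $n_0$ completes the proof. ∎

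## B Proof of Theorem 2

Fix $s_0\in(1,1/q)$. A *cutoff* is a real, compactly supported function $\zeta$ with $\|\zeta^{(l)}\|_\infty\le C^{l+1}l^{s_0l}$ for all $l$. Since $s_0>1$, every compact interval has a cutoff equal to one on a neighborhood of it (Hörmander, 1990, §§1.3–1.4). We first record a standard equivalence.

**Lemma 7.** Condition $(G_q)$ holds if and only if $\widehat{\zeta\sigma}(\xi)=O(e^{-H|\xi|^q})$ for every cutoff $\zeta$ and every $H>0$.

*Proof.* Assume $(G_q)$. By the Leibniz rule, $\|(\zeta\sigma)^{(l)}\|_\infty\le C_hh^ll^{l/q}$ for every $h>0$. Thus $|\widehat{\zeta\sigma}(\xi)|\le C_h(hl^{1/q}/|\xi|)^l$. For large $|\xi|$, take $l=\lceil H|\xi|^q\rceil$ and $h=e^{-1}(2H)^{-1/q}$.

Conversely, take $\zeta=1$ near $I$. For every $H$, Fourier inversion gives
$$\sup_I|\sigma^{(l)}|\le C_H\int|\xi|^le^{-2H|\xi|^q}d\xi\le C_H'\Big(\frac{l}{eqH}\Big)^{l/q},$$
which implies $(G_q)$. ∎

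Fix a smooth $2\pi$-periodic function $\iota$ with $\iota(z)=z$ on $[-1,1]$, and replace each input $x_j$ by $\iota(x_j)$. Every neuron becomes periodic and is unchanged on the cube. For $A\ge1$ and continuous periodic $F$, define
$$[F]=\sum_{\nu\in\mathbb Z^p}|\widehat F(\nu)|^q(1+\|\nu\|_1)^A.$$
This quantity is subadditive and submultiplicative. It satisfies $[cF]=|c|^q[F]$ and $\|F\|_\infty^q\le[F]$. By Fatou's lemma, it is lower semicontinuous under uniform convergence. A real $F$ with $[F]<\infty$ can be written as
$$F=\sum_\nu a_\nu\cos(\nu\cdot x+\phi_\nu),\qquad a_\nu=|\widehat F(\nu)|. \tag{2}$$

The next lemma adapts Marcinkiewicz's idea, with frequency weights and with constants free of $p$.

**Lemma 8.** If $(G_q)$ holds, then for every $A\ge1$, all $(q,t)$-sparse $L$-layer networks satisfy $[f_T]\le C$.

*Proof.* We first show that for real $g$,
$$[e^{ig}]\le e^{C_1[g]},\qquad C_1=C_1(q,A). \tag{3}$$
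For $a\ge0$, write $e^{ia\cos\vartheta}=\sum_rc_re^{ir\vartheta}$. Then $|c_0|\le1$. Fix an integer $D>(A+1)/q$. Integrating by parts $D$ times gives $|c_r|\le Ca(1+a)^D|r|^{-D}$ for $r\ne0$.

Put $y=a^q(1+\|\nu\|_1)^A$. Since $(1+a)^q\le1+y$ and $1+\|r\nu\|_1\le|r|(1+\|\nu\|_1)$ for $r\neq 0$,
$$[e^{ia\cos(\nu\cdot x+\phi)}]\le1+Cy(1+y)^D\le e^{C_1y}.$$
Multiplying over the terms in the expansion (2) of $g$ proves (3).

Now suppose that $[g]\le K$, so $|g|\le K^{1/q}$. Take a cutoff equal to one on this range and supported in $(-\pi T,\pi T)$, with $T\ge1$. Expanding $\zeta\sigma$ in a Fourier series on that interval gives
$$\sigma(g)=\sum_{l\in\mathbb Z}\gamma_le^{ilg/T},\qquad\gamma_l=\frac{\widehat{\zeta\sigma}(l/T)}{2\pi T}. \tag{4}$$
By (3) and Lemma 7,
$$[\sigma(g)]\le C_H\sum_l\exp\big((C_1K-qH)|l/T|^q\big).$$
For $H>C_1K/q$, this is a finite bound that depends on $g$ only through $K$.

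Finally, $[1]=1$, $[\iota(x_j)]\le C$, and $[\sum_jw_jf_j]\le\|w\|_q^q\max_j[f_j]$. Induction over the layers proves the lemma. ∎

A *wave of order one* is a function $\cos(\nu\cdot x+\phi)$ with $\nu\in\mathbb Z^p$. Its *complexity* is $R=1+\|\nu\|_1$. A *wave of order two* is a function $\cos(u+\phi)$, where $u$ is a finite sum. The sum and its complexity are
$$u=\sum_la_l\cos(\nu_l\cdot x+\phi_l),\qquad R(u)=1+\sum_l(1+|a_l|+\|\nu_l\|_1). \tag{5}$$
The *size* of a network is its number of nonzero weights plus the sum of their absolute values.

The next lemma builds cosines from translates of the activation, a device used by Mhaskar and Micchelli (1995).

**Lemma 9.** There is an absolute constant $C_0\ge1$ with the following property. Let $P\ge1$, and let $h$ be a wave of order $d\in\{1,2\}$ and complexity $R$. Some network with $d$ hidden layers and size at most $C(RP)^{C_0}$ is within $C_DP^{-D}$ of $h$ on the cube, simultaneously for all $D\ge1$.

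*Proof.* The second difference of $\sigma$ is the convolution of $\sigma''$ with a hat function, so it is a nonzero Schwartz function. We can therefore fix $\lambda>0$ such that
$$\beta(z)=\sigma(\lambda z+1)-2\sigma(\lambda z)+\sigma(\lambda z-1)$$
has $\widehat\beta(1)\ne0$. By Poisson summation,
$$\frac1P\sum_{l\in\mathbb Z}e^{il/P}\beta(z-l/P)=\sum_{j\in\mathbb Z}\widehat\beta(1+2\pi jP)\,e^{i(1+2\pi jP)z}.$$
The terms with $j\ne0$ contribute $O(P^{-D})$. For $|z|\le R$, so do the terms with $|l|/P>R+P$. Drop these terms, multiply by $e^{i\phi}/\widehat\beta(1)$, and take real parts. This approximates $\cos(z+\phi)$ on $[-R,R]$ with size $O((RP)^3)$. Substituting $z=\nu\cdot x$ settles $d=1$.

For $d=2$, approximate each cosine in $u$ with $RP$ in place of $P$. The resulting $\tilde u$ satisfies $|\tilde u-u|\le C_DP^{-D}$ and $|\tilde u|\le R+C$. Feed $\tilde u$ into the approximation of $\cos(z+\phi)$ on that range. The errors add because cosine is 1-Lipschitz, and the size stays polynomial in $RP$. ∎

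**Lemma 10.** For every $q\in(0,1)$ and $\eta>0$, there is an $A\ge1$ with the following property. Let $d\in\{1,2\}$ and $d<L$. Suppose that $f=\sum_jc_jh_j$ on the cube, where the $h_j$ are waves of order $d$ and complexity $R_j$, and
$$\sum_j|c_j|^qR_j^A\le K.$$
Put $N=M_d$. Let $m_k\ge N^\eta$ for $0\le k<L$, and $n_k\ge M_k$ for $1\le k<L$. Then some $N^\eta$-bounded pruned model with at most $CN$ nonzero weights satisfies $\|f-f_S\|_2\le CN^{1/2-1/q}$.

*Proof.* We may assume that $N$ exceeds any given constant, since otherwise the zero network works. Set
$$D_0=(C_0+1)/q,\qquad\gamma=\frac{\eta}{2(C_0+D_0)},\qquad A=\max(C_0,\kappa/\gamma).$$

*Truncation.* Let $\Phi_{j,l}$ approximate $h_j$ as in Lemma 9 with $P=2^l$, and let $\Phi_{j,-1}=0$. Then $f=\sum_{j}\sum_{l\ge0}a_{j,l}\Theta_{j,l}$, where
$$a_{j,l}=2^{-lD_0}c_j,\qquad\Theta_{j,l}=2^{lD_0}(\Phi_{j,l}-\Phi_{j,l-1}).$$
Each *block* $\Theta_{j,l}$ is bounded by $C$ on the cube and has $s_{j,l}\le C(2^lR_j)^{C_0}$ nonzero weights. Hence $\sum|a_{j,l}|^q(1+s_{j,l})\le C$.

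Discard the blocks with $2^lR_j>N^\gamma$. Lemma 9 with $D=A$ bounds the resulting error by
$$C\sum_j|c_j|(R_j/N^\gamma)^A\le CN^{-\kappa}.$$
Each remaining block has size at most $CN^{\eta/2}$.

*Sampling.* Put $\tau=(\Lambda/N)^{1/q}$, where the constant $\Lambda$ is chosen below. Keep each block independently with probability $\pi=\min(1,|a|/\tau)$, and change its coefficient from $a$ to $a/\pi$. The sampled sum is unbiased, and its expected squared error is at most
$$C\sum_{|a|<\tau}\tau|a|\le C\tau^{2-q}.$$
Since $\pi\le(|a|/\tau)^q$, the expected number of weights is at most $C\tau^{-q}$. The expected sum of the absolute coefficients is at most $C$.

By Markov's inequality, some outcome meets all three bounds up to a factor of four. We obtain a finite sum $\sum_ib_i\Theta_i$ within $CN^{-\kappa}$ of $f$. It has $\sum_i|b_i|\le C$ and $W\le C_2N/\Lambda$ weights, where $C_2$ does not depend on $\Lambda$.

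*Adders.* Let $r=\lceil\kappa/\gamma\rceil$ and $\Gamma=N^\gamma$, and fix $z_0$ with $\sigma'(z_0)\neq0$. Solve the Vandermonde system
$$\sum_{l=0}^re_l\,l^j=\frac{\mathbf 1\{j=1\}}{\sigma'(z_0)},\qquad0\le j\le r.$$
For $\mu>0$ and $|z|\le C\mu$, Taylor's theorem gives
$$\mu\Gamma\sum_{l=0}^re_l\,\sigma\Big(z_0+\frac{lz}{\mu\Gamma}\Big)=z+O(\mu\Gamma^{-r}). \tag{6}$$
We call these $r+1$ neurons an *adder of mass $\mu$*.

*The tree.* Place the blocks in the first $d$ hidden layers. Each has at most $\min_km_k/4$ weights. Pack them greedily into groups with at most $m_d-1$ output weights each. This gives at most $\lceil2W/m_d\rceil$ groups.

Each group in a layer $k<L-1$ feeds its sum into one adder in layer $k+1$. The mass of this adder is the sum of $|b_i|$ over the blocks below it. In each layer $k>d$, group the adders $\lfloor(m_k-1)/(r+1)\rfloor\ge m_k/(2r+2)$ at a time.

Layer $L-1$ then has at most $\lceil2(2r+2)^LW/N\rceil$ groups. Choose $\Lambda$ so that this is at most one, and feed that group into the output.

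*Verification.* The masses in each layer sum to at most $C$. By (6) and induction, each adder reproduces the sum of the blocks below it to within $O(\mu\Gamma^{-r})$. The added error is therefore $O(N^{-\kappa})$.

The weight vectors in layers $1,\dots,d+1$ have $\ell_1$-norm $O(N^{\eta/2})$. Those of later adders have norm $O(1)$, because the masses entering an adder sum to its own mass. The output has norm $O(\Gamma+N^{\eta/2})$. All these norms are at most $N^\eta$ for large $N$.

The limits $m_k$ hold by construction, and there are $O(W)$ weights. Layer $k$ has at most $M_k\le n_k$ active neurons, so the model fits the given architecture. ∎

Theorem 2 follows from Lemma 8, the expansion (2), and Lemma 10 with $d=1$. ∎

## C Proof of Theorem 3

In this appendix, $k$ denotes the length of a group of input coordinates. Define
$$\mathsf D_\lambda F(z)=\frac{F(z+\lambda)-F(z-\lambda)}2,\qquad\mathsf A_\lambda F(z)=\frac{F(z+\lambda)+F(z-\lambda)}2.$$

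**Lemma 11.** Suppose that $(G_q)$ fails, and let $\theta>0$. There is a $T$ such that, for infinitely many $k$, some $b$ and $\lambda\in(0,1]$ satisfy
$$|b|\le T,\qquad k\lambda^q\le T,\qquad|\mathsf D_\lambda^k\sigma(b)|\ge e^{-\theta k}.$$

*Proof.* By Lemma 7, there are a cutoff $\zeta$ and an $H>0$ with $|\widehat{\zeta\sigma}(\xi)|\ge e^{-H\xi^q}$ along a sequence $\xi\to+\infty$. For such $\xi$, put
$$\lambda=\frac\pi{2\xi},\qquad h=\lceil H\xi^q/\theta\rceil,\qquad k=2h.$$
Then $k\lambda^q$ is bounded, $\lambda k^{s_0}\to0$, and $|\widehat{\zeta\sigma}(\xi)|\ge e^{-\theta k/2}$.

We drop the subscript $\lambda$. For any fixed $\varepsilon\in(0,1)$ and all large $\xi$,
$$\|\mathsf D^l\zeta\|_\infty\le\lambda^l\|\zeta^{(l)}\|_\infty\le C\varepsilon^l\qquad(0\le l\le k).$$

Let $P(y)=\sum_{l<h}\binom{h-1+l}{l}y^l$. We use the identity
$$1=(1-y)^hP(y)+y^hP(1-y)$$
(Daubechies, 1992, §6.1). Its two terms are the probabilities that a coin shows $h$ tails first or $h$ heads first. Substitute $y=-\mathsf D^2$ and use $\mathsf A^2=I+\mathsf D^2$. This gives $\zeta=\mathsf A^k\zeta_1+\zeta_2$, where
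$$\zeta_1=P(-\mathsf D^2)\zeta,\qquad\zeta_2=P(\mathsf A^2)(-\mathsf D^2)^h\zeta.$$
We have $P(\varepsilon^2)\le(1-\varepsilon^2)^{-h}$ and $P(1)\le4^h$, and $\mathsf A$ is a contraction. Therefore
$$\|\zeta_1\|_\infty\le C(1-\varepsilon^2)^{-h},\qquad\|\zeta_2\|_\infty\le C(2\varepsilon)^k.$$
Since $k\lambda\to0$, both functions are supported in a fixed interval $[-T,T]$.

Because $\lambda\xi=\pi/2$, we have $\mathsf D(e^{-i\xi z}F)=-ie^{-i\xi z}\mathsf AF$. Insert the decomposition of $\zeta$ into $\widehat{\zeta\sigma}(\xi)$, and move $\mathsf D^k$ onto $\sigma$ by translation invariance of the integral. This yields
$$e^{-\theta k/2}\le C(1-\varepsilon^2)^{-h}\max_{|b|\le T}|\mathsf D^k\sigma(b)|+C(2\varepsilon)^k.$$
Choose $\varepsilon$ with $2\varepsilon\le e^{-\theta}$ and $(1-\varepsilon^2)^{-1}\le e^{\theta/2}$. The maximum is then at least $ce^{-3\theta k/4}\ge e^{-\theta k}$ for large $k$. Enlarge $T$ to bound $k\lambda^q$ as well. ∎

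**The pre-trained network.** Choose $\gamma\in(0,1/2)$ with $(\kappa+\gamma)/(1-\gamma)<\kappa+\delta$. Apply Lemma 11 with $\theta=\gamma q/30$, and take $k$ large. Set
$$n=\lceil e^{qk/30}\rceil,\qquad N=\lfloor n^{1-\gamma}\rfloor,\qquad r=\Big\lceil\frac3{q\gamma}\Big\rceil,\qquad\eta=\frac1{r(L+3)},\qquad B=n^\eta.$$

The input has $n$ groups of $k$ coordinates $x_{jl}$. All coordinates are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac14,\frac12$. Let $s(1)=1$ and $s(0)=s(-1)=-1$. The variables $s(x_{jl})$ are then independent uniform signs.

On these three points, $s$ equals a fixed network with one hidden layer. Indeed, such networks form a subspace of $\mathbb R^3$, which is closed and so contains $1$, $\cos z$ and $\sin z$ by Lemma 9. These three functions span $\mathbb R^3$. Consequently
$$\psi_j=\sigma\Big(b+\lambda\sum_{l=1}^ks(x_{jl})\Big)$$
is a neuron of the second layer. Its values and its $\ell_q$-norm are bounded uniformly in $k$, because $k\lambda\le k\lambda^q\le T$. Let $G$ and $f_T$ be given by Lemma 6 with $d=2$.

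The test functions $\chi_j=\prod_ls(x_{jl})$ are orthonormal and have mean zero. Averaging over the signs gives
$$|\mathbb E\chi_jG|=n^{-1/q}|\mathsf D_\lambda^k\sigma(b)|\ge n^{-1/q-\gamma}. \tag{7}$$
We show that $f_S$ has much smaller correlation with half of them.

**Correlation with ridge functions.** For a function $F$ of one group $y\in\{-1,0,1\}^k$, let $\|F\|_*$ be the infimum of the total variation of $\mu$ over all representations $F(y)=\int e^{i\omega\cdot y}d\mu(\omega)$. This norm is submultiplicative. For a single coordinate $Y$,
$$|\mathbb E\,s(Y)e^{i\omega Y}|^2=\tfrac38-\tfrac18\cos\omega-\tfrac14\cos2\omega\le\tfrac34.$$
By independence, for large $k$,
$$|\mathbb E\chi_jF|\le(3/4)^{k/2}\|F\|_*\le n^{-3/q}\|F\|_*. \tag{8}$$

Let $z(y)$ be affine with $|z|\le B$. Take a fixed cutoff $\zeta$ equal to one on $[-1,1]$, and put $F_B(z)=\sigma(z)\zeta(z/B)$. Fourier inversion gives
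$$\|\sigma(z(\cdot))\|_*\le\int|\widehat{F_B}|\le C\int(|F_B|+|F_B''|)\le CB^2. \tag{9}$$

**Groups of small influence.** Let $f_S$ be as in the theorem, with weights $\tilde w$. It is $B$-bounded. Write $f_S=\Psi(u)$, where $u$ lists the at most $N$ active linear parts of the second layer. For each fixed $l\ge1$,
$$\sup_u\sum_{i_1,\dots,i_l}|\partial_{i_1}\cdots\partial_{i_l}\Psi(u)|\le C_lB^{lL}. \tag{10}$$
This follows by induction over the layers. A linear combination multiplies the entrywise $\ell_1$-norm of a derivative tensor by at most $B$. By Faà di Bruno's formula, the $l$-th derivative of $\sigma(g)$ is a sum of boundedly many tensor products of derivatives of $g$. Their orders add up to $l$ and their coefficients are bounded, and the entrywise $\ell_1$-norm is multiplicative on tensor products.

Let $x^{(j)}$ be $x$ with group $j$ set to zero. Then
$$|u_i(x)-u_i(x^{(j)})|\le I_{ij}:=\|\sigma'\|_\infty\sum_a|\tilde w_{ia}^{(1)}|\sum_{l=1}^k|\tilde w_{a,(j,l)}^{(0)}|.$$
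Since $\sum_{i,j}I_{ij}\le CNB^2$, at least $n/2$ groups satisfy $\max_iI_{ij}\le CB^2n^{-\gamma}$.

Fix such a group $j$ and condition on all other groups. The vector $v=u(x)-u(x^{(j)})$ is now a function of group $j$ alone. It satisfies $\max_i|v_i|\le CB^2n^{-\gamma}$, and (9) gives $\|v_i\|_*\le CB^3$.

Expand $\Psi$ about $u(x^{(j)})$ up to degree $r-1$, and correlate each part with $\chi_j$.

- The constant term contributes zero.
- By (10), the term of degree $l$ has $\|\cdot\|_*$-norm at most $CB^{l(L+3)}$, so (8) applies.
- By (10), the remainder is at most $CB^{r(L+2)}n^{-\gamma r}$ in absolute value.

Averaging over the other groups and using the values of $r$ and $\eta$, we get
$$|\mathbb E\chi_jf_S|\le CB^{r(L+3)}n^{-3/q}=Cn^{1-3/q}=o(n^{-1/q-\gamma}).$$

**Conclusion.** By (7) and Bessel's inequality, for large $k$,
$$\|G-f_S\|_2\ge\sqrt{n/2}\cdot\tfrac12n^{-1/q-\gamma}=cn^{-\kappa-\gamma}.$$
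Since $\gamma<1/2<\kappa$, the error $Cn^{-2\kappa}$ from Lemma 6 is of smaller order. By the choice of $\gamma$, we have $\|f_T-f_S\|_2\ge N^{-\kappa-\delta}$ for all large $k$ supplied by Lemma 11. ∎

## D Proof of Theorem 4

Choose $q'\in(q,1)$ with $1/q-1/q'\le\delta$, and take $A$ from Lemma 10 for $q'$ and $\eta$. We keep the periodic inputs and the quantity $[\cdot]$, which still uses the exponent $q$. Define
$$\langle F\rangle=\inf\Big\{\sum_j|c_j|^{q'}R(u_j)^A:\ F=\sum_jc_je^{iu_j}\Big\},$$
where the $u_j$ are finite sums as in (5). This quantity is countably subadditive and dominates $\|F\|_\infty^{q'}$. It is submultiplicative because $R(u+v)\le R(u)R(v)$.

It suffices to prove $\langle f_T\rangle\le C$. Taking real parts then gives an expansion in waves of order two, and Lemma 10 applies with $q'$ and $d=2$.

**Step 1: exponentials.** Write $\cos(\nu\cdot x+\phi)=\iota(\cos(\nu\cdot x+\phi))$ and expand $\iota$ in its Fourier series. This gives $\langle\cos(\nu\cdot x+\phi)\rangle\le C(1+\|\nu\|_1)^A$. For real $u$ with expansion (2), it follows that
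$$\langle u\rangle\le C\sum_\nu a_\nu^{q'}(1+\|\nu\|_1)^A\le C[u]^{q'/q}. \tag{11}$$

Put $K=1+[u]$ and $\tau=K^{-1/(q'-q)}$. Split $u=u_1+u_2$, where $u_1$ contains the terms with $a_\nu\ge\tau$. Then $R(u_1)\le1+K\tau^{-q}+K^{1/q}$. The first bound in (11) gives $\langle u_2\rangle\le C\tau^{q'-q}K=C$, so the power series of the exponential gives $\langle e^{iu_2}\rangle\le C$. Therefore
$$\langle e^{iu}\rangle\le C(1+[u])^C. \tag{12}$$

**Step 2: induction over the layers.** Call a real function $g$ *tame with constant $K$* if, for every $E\ge2$, there is a real $u$ with
$$[u]\le\exp(E^K),\qquad\langle g-u\rangle\le e^{-E}.$$
By (11), a tame function has $\langle g\rangle\le C$. The inputs and the constant neuron are tame. Linear combinations with $\|w\|_q\le t$ preserve tameness, with a new constant, because $\|w\|_{q'}\le t$ as well. It remains to show that $\sigma(g)$ is tame, with a constant that depends on $g$ only through $K$.

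Use tameness with $E=2+\log(1+|\xi|)$, and write $e^{i\xi g}=e^{i\xi u}e^{i\xi(g-u)}$. By (12),
$$\langle e^{i\xi g}\rangle\le\exp\big(C\log^C(2+|\xi|)\big).$$
The activation satisfies $(G_a)$ for some $a\le q$. By Lemma 7 with $a$ in place of $q$, the coefficients in (4) satisfy $|\gamma_l|\le Ce^{-|l|^a}$. Given $E\ge2$, we make three approximations, each with error at most $e^{-E}/3$ in $\langle\cdot\rangle$.

1. Truncate (4) to $|l|\le\Xi=C_3E^{1/a}$. By the last two bounds, the error is at most $Ce^{-c\Xi^a}$, which suffices for large $C_3$.
2. Replace each remaining exponential by its Taylor polynomial of degree $J=\lceil C_4\Xi\rceil$. For large $C_4$ and $r>J$, we have $\langle(lg/T)^r/r!\rangle\le(C\Xi/r)^{q'r}\le e^{-r}$, so the error is at most $Ce^{-J}$. The result is $Q(g)$, where $Q$ is a real polynomial of degree at most $J$ with coefficients bounded by $Ce^\Xi$.
3. Replace $g$ by its approximant $u$ at level $E'=C_5J$. Since $\langle g^r-u^r\rangle\le r(1+\langle g\rangle)^re^{-E'}$, the error is at most $e^{CJ-E'}$, which suffices for large $C_5$.

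Finally, $[Q(u)]\le\exp(CJ+J(E')^K)\le\exp(E^{K'})$ for a constant $K'$. Thus $\sigma(g)$ is tame. By induction $f_T$ is tame, and so $\langle f_T\rangle\le C$. ∎
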